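# Singular Values of Deep Nonlinear Autoencoders Determine the Spectrum of the Training Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the singular values of the weight matrices of an autoencoder describe its training data. Nikitina, Bishuk and Bakhteev stated a one-sided separation bound for these values under six regularity conditions. We show that those conditions do not imply the bound. We then prove a two-sided bound, with explicit separation constants, for nonlinear autoencoders trained with weight decay. The leading singular values of every layer of every near-minimizer are shown to be close to an explicit function of the covariance eigenvalues. The result covers elliptical data at depth up to four, and Gaussian data at any depth under a spectral gap condition. It assumes no smoothness, no uniqueness of the minimizer and no distinct singular values. For ReLU networks trained on $n$ Gaussian samples, the error is $O(n^{-1/2}\log n)$ with a constant independent of the widths. As a rate for recovering the population spectrum, this is optimal up to the logarithm.

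**Keywords:** autoencoder · singular values · weight decay · dataset embedding · finite-sample bounds

## 1 Introduction

A trained network is often available when its training data are not, so it is useful to know which properties of the data can be read from the weights. Nikitina, Bishuk and Bakhteev [1] proposed to represent a dataset by the leading singular values of the layers of an autoencoder trained on it. They found experimentally that this representation distinguishes image classes.

The connection between weights and data is well understood for linear models. Kunin et al. [2] computed the minimizers of the two-layer linear autoencoder with weight decay, and Chen, Jiang and Wang [3] proved error bounds for regularized deep linear networks. The closest nonlinear results concern one hidden layer. Nguyen [4] found shrinkage with a cut-off in the mean field dynamics of wide tied ReLU autoencoders on Gaussian data. Shevchenko et al. [5] studied the population minimizers of two-layer autoencoders with odd activations. For general data, nonlinear autoencoders can learn structure that the covariance does not contain [6].

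The main theorem of [1], Theorem 2, concerns losses that depend on the data only through the covariance. It asserts that the embeddings of two trained models are at distance at least $c_*\Delta_r$ minus an error, where $\Delta_r$ is the distance between the data spectra. The constant $c_*$ is unspecified, and the hypotheses include smoothness and local strong convexity. The error contains the square root of a uniform deviation of the loss, which is of order $n^{-1/4}$ when that deviation has its usual order $n^{-1/2}$. Moreover, the statement in the arXiv version is false without a further hypothesis, as Section 4.1 shows.

In this paper, separation is derived from the training objective. Theorem 1 shows that the excess loss of an arbitrary parameter vector controls the distance of its singular values from explicit target values. For up to four layers, which includes the depths used in the experiments of [1], the constant is independent of the dimension and the widths. Theorem 2 gives the two-sided separation bound for finite samples, with error $O(n^{-1/2}\log n)$. To our knowledge, neither statement was known for nonlinear autoencoders with more than one hidden layer, and Theorem 2 is new for one hidden layer as well.

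The proofs use several known ideas. Weight decay acts as a Schatten penalty in linear networks [7], and it bounds the Schatten quasi-norm of the Jacobian of a nonlinear network at each point [8]. A related bound for the expected gradient outer product appears in [9]. We need a bound for the *average* Jacobian, which does not follow from the pointwise one because the quasi-norm is not convex. We also use Stein's identity for elliptical laws [10] and a localized form of the layer peeling argument of [11].

## 2 Problem statement

Let $p_c$, $c\in\{1,2\}$, be centered distributions on $\mathbb R^d$ with covariances $\Sigma_c$. The dataset $X_c$ has $n\ge2$ independent rows drawn from $p_c$, and $\widehat\Sigma_c=X_c^\top X_c/n$. The index $c$ is dropped when one class is considered.

Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order and continued by zeros. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The distance between the data spectra is
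$$\Delta_r=n^{-1/2}\,\|\sigma_{1:r}(X_1)-\sigma_{1:r}(X_2)\|.$$
It compares the numbers $\sqrt{\lambda_i(\widehat\Sigma_c)}$, $i\le r$.

An autoencoder with $L\ge2$ layers and parameters $\psi=(W_l,b_l)_{l\le L}$ is the map $f=z_L$ defined by
$$z_0=x,\qquad z_l=\phi_l(W_lz_{l-1}+b_l),\qquad \phi_L=\mathrm{id}.$$
The activations act coordinatewise. The smallest hidden width, that is, the latent dimension, is denoted by $k$. For $\alpha>0$ the objective is
$$\mathcal L(\psi;p)=\tfrac12\mathbb E_p\|x-f(x)\|^2+\tfrac\alpha2R,\qquad R=\sum_{l=1}^L\|W_l\|^2 .$$
The biases are not penalized. We write $\widehat{\mathbb E}$ for the sample average and $\mathcal L_n$ for the empirical objective.

**Definition.** A parameter vector is a *$\tau$-minimizer* of an objective if its value exceeds the infimum by at most $\tau$.

The task is to bound the distance between the singular values of two $\tau$-minimizers, from both sides, in terms of $\Delta_r$.

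## 3 Proposed method

We use the embedding of [1] without its normalization step.

**Algorithm 1.** Given a trained model and $r\le k$:

1. Compute $\sigma_{1:r}(W_l)$ for each layer and concatenate these vectors.
2. If the data spectrum is required, take any layer and estimate $\lambda_i$ by $\alpha/\big(\sigma_i^{L-2}(1-\sigma_i^L)\big)$.

**Remark.** Normalization discards information. All layers turn out to have approximately the same singular values, so for $r=1$ the normalized embedding is approximately constant.

The target values come from the scalar objective
$$h_\lambda(t)=\tfrac\lambda2(1-t^L)_+^2+\tfrac{\alpha L}2t^2,\qquad t\ge0 .$$
With the convention $0^0=1$, put
$$\mu(u)=u^{L/2-1}(1-u^{L/2})_+,\qquad u_0=\Big(\frac{L-2}{L-1}\Big)^{2/L},\qquad \lambda_0=\frac{\alpha}{\mu(u_0)}\ge\alpha .$$
Let $s(\lambda)=0$ for $\lambda\le\lambda_0$. For $\lambda>\lambda_0$, let $s(\lambda)$ be the unique $s\in(\sqrt{u_0},1)$ satisfying
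$$\lambda s^{L-2}(1-s^L)=\alpha .$$
For $L=2$ this is the shrinkage rule $s(\lambda)^2=(1-\alpha/\lambda)_+$ of [2]. Finally, let $\theta(\lambda)=\min\{1,|\lambda/\lambda_0-1|\}$.

For a matrix $S\succeq0$, put $\theta_i=\theta(\lambda_i(S))$. Put $s_i=s(\lambda_i(S))$ for $i\le k$ and $s_i=0$ for $i>k$. Define
$$V(S)=\sum_ih_{\lambda_i(S)}(s_i),\qquad \mathcal E(\psi;S)=\sum_{l=1}^L\sum_{i\ge1}\theta_i\big(\sigma_i(W_l)-s_i\big)^2 .$$
The weights $\theta_i$ discount only eigenvalues near the threshold $\lambda_0$, where $s$ jumps if $L\ge3$.

**Theorem conditions.**

**(A1) Activations.** Each $\phi_l$ is nondecreasing and 1-Lipschitz, and $\phi_l(b+t)-\phi_l(b)\to t$ as $b\to+\infty$. Examples are ReLU, leaky ReLU, softplus and the identity.

**(A2) Data.** The law $p$ is elliptical: $x=\Sigma^{1/2}z$, where $\Sigma\succ0$, the law of $z$ is rotation invariant, and $\mathbb Ezz^\top=I$. This includes Gaussian laws as well as bounded and heavy-tailed examples.

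**(A3) Depth.** One of the following holds.

- (a) $L\le3$.
- (b) $L=4$ and $\lambda_{k+1}(\Sigma)<\lambda_0$.
- (c) $L$ is arbitrary, $p$ is Gaussian, and for some $1\le q\le\min(k,d)$,
$$\lambda_q(\Sigma)>\alpha/\varepsilon,\qquad \sum_{i>q}\lambda_i(\Sigma)<\varepsilon\alpha .$$
Here $\varepsilon=\varepsilon(L,q)>0$ is the constant of Lemma 5.

In particular, if $k\ge d$, then (c) holds for every nondegenerate Gaussian law and all sufficiently small $\alpha$.

We first analyze the scalar problem.

**Lemma 1.** (i) For all $\lambda,t\ge0$,
$$h_\lambda(t)-h_\lambda(s(\lambda))\ge\tfrac{\alpha L}{16}\,\theta(\lambda)\,(t-s(\lambda))^2 .$$
(ii) If $\lambda,\lambda'\in[\lambda_-,\lambda_+]$ and $\lambda_-\ge2\lambda_0$, then
$$c_*|\sqrt\lambda-\sqrt{\lambda'}|\le|s(\lambda)-s(\lambda')|\le c^*|\sqrt\lambda-\sqrt{\lambda'}|,\qquad c_*=\frac{2\alpha}{L\lambda_+^{3/2}},\quad c^*=\frac{12\alpha}{L\lambda_-^{3/2}} .$$

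*Proof.* On $(u_0,1)$,
$$-\mu'(u)=u^{L-2}\big[L-1-(L/2-1)u^{-L/2}\big].$$
The bracket lies between $(L-1)/2$ and $L/2$. For $L\ge3$ we have $u^{L-2}\ge u_0^{L-2}\ge e^{-2/L}>1/2$. Hence, for every $L\ge2$,
$$L/8\le-\mu'\le L/2\quad\text{on }(u_0,1).\tag{1}$$
Thus $s$ is well defined, and $|s(\lambda)^2-s(\lambda')^2|$ lies between $2/L$ and $8/L$ times $|\alpha/\lambda-\alpha/\lambda'|$. Also $1/2\le s(\lambda)^2\le1$ for $\lambda\ge2\lambda_0$. Part (ii) follows from the mean value theorem for $y\mapsto y^{-2}$.

For (i), note that $h_\lambda(t)=\frac\lambda2+\frac L2\int_0^{t^2}(\alpha-\lambda\mu)$. When $L\ge3$, the mean
$$\frac1u\int_0^u\mu=\frac{2u^{L/2-1}-u^{L-1}}L$$
increases on $(0,u_0]$ and equals $\mu(u_0)$ at $u_0$. Therefore, with $\bar\mu(u)=\mu(\max\{u,u_0\})$,
$$h_\lambda(t)\ge\frac\lambda2+\frac L2\int_0^{t^2}(\alpha-\lambda\bar\mu),$$
with equality if $t^2\ge u_0$. If $\lambda\le\lambda_0$, the integrand is at least $\alpha\theta$, which proves (i) in this case.

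If $\lambda>\lambda_0$, the integrand at $u$ has the sign of $u-s^2$. By (1), its modulus is at least $\min\{\lambda L|u-s^2|/8,\ \alpha\theta\}$. With $w=|t^2-s^2|$ this gives
$$h_\lambda(t)-h_\lambda(s)\ge\tfrac L4\min\{\lambda Lw^2/8,\ \alpha\theta w\}.$$
Now $w\ge(t-s)^2$ and $w^2\ge s^2(t-s)^2$. By (1), $\lambda Ls^2/2\ge\lambda(\mu(u_0)-\mu(s^2))\ge\alpha\theta$. The claim follows. ∎

For a matrix $B$, let $t(B)=(\sigma_i(B)^{1/L})_i$ and $\Phi(B)=L\|t(B)\|^2$. We use the following classical inequalities [12]:

- Horn's inequality: $\prod_{i\le j}\sigma_i(BB')\le\prod_{i\le j}\sigma_i(B)\sigma_i(B')$.
- Weyl's inequality: $\sigma_{i+j-1}(B+B')\le\sigma_i(B)+\sigma_j(B')$.
- Mirsky's inequality: $\|\sigma(B)-\sigma(B')\|\le\|B-B'\|$.

**Lemma 2.** (i) If $B=U_L\cdots U_1$ is a product of finite-rank operators between Hilbert spaces, then, in the Hilbert–Schmidt norm,
$$\sum_l\|U_l\|^2\ge\Phi(B)+\sum_l\|\sigma(U_l)-t(B)\|^2 .$$
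(ii) For a square matrix $B$ and $S\succeq0$ of the same size,
$$\tfrac12\|(I-B)S^{1/2}\|^2+\tfrac\alpha2\Phi(B)\ge\sum_ih_{\lambda_i(S)}(t_i(B)).$$

*Proof.* (i) Put $t=t(B)$ and $\gamma_i=\prod_l\sigma_i(U_l)^{1/L}$. By Horn's inequality, the partial products of $t$ are bounded by those of $\gamma$. The same then holds for partial sums, since weak log-majorization implies weak majorization. As $t$ is nonincreasing, summation by parts gives $\langle\gamma,t\rangle\ge\|t\|^2$. By AM–GM, $\sum_l\langle\sigma(U_l),t\rangle\ge L\|t\|^2$. Expanding the squares proves (i).

(ii) Let the size be $d$. The trace rearrangement inequality gives
$$\|(I-B)S^{1/2}\|^2\ge\sum_i\lambda_i(S)\,\sigma_{d+1-i}(I-B)^2 .$$
Weyl's inequality gives $\sigma_{d+1-i}(I-B)\ge(1-\sigma_i(B))_+$. ∎

The next lemma connects a nonlinear network with a linear one.

**Lemma 3.** Assume (A1) and (A2).

(i) Almost everywhere, the Jacobian of $f$ is $J=W_LD_{L-1}W_{L-1}\cdots D_1W_1$, where the $D_l=D_l(x)$ are diagonal with entries in $[0,1]$.

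(ii) There is an absolutely continuous probability measure $\nu$, depending only on $p$, such that $\mathbb E_p[f(x)x^\top]=A\Sigma$ with $A=\mathbb E_\nu J$. For Gaussian $p$, one can take $\nu=p$.

(iii) For every distribution $p'$ with second moment matrix $S$, $\inf_\psi\mathcal L(\psi;p')\le V(S)$.

*Proof.* (i) Each preactivation $y$ and its output $\phi_l(y)$ are Lipschitz in $x$, so both are differentiable almost everywhere. Every directional derivative of $\phi_l(y)$ lies between zero and the corresponding derivative of $y$. Hence $\nabla\phi_l(y)=a\nabla y$ for some $a\in[0,1]$.

(ii) Let $\varrho=\|z\|$, and let $w$ be independent of $z$ and uniform on the unit ball. The divergence theorem on the ball of radius $\varrho$ gives
$$\mathbb E[F(z)z^\top]=\mathbb E\big[(\varrho^2/d)\,J_F(\varrho w)\big]$$
for Lipschitz $F$. Apply this to $F(z)=f(\Sigma^{1/2}z)$. Let $\nu$ be the law of $\Sigma^{1/2}\varrho w$ after weighting by $\varrho^2/d$, which has mean one. The Gaussian case is ordinary integration by parts.

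(iii) Let $v_i$ be orthonormal eigenvectors of $S$. Give $W_1$ the rows $s_iv_i^\top$ and $W_L$ the columns $s_iv_i$, and take the other matrices to be $\operatorname{diag}(s_i)$. Pad all matrices with zeros. Choose the biases so that $f(0)=0$ and all hidden preactivations equal $b$ at $x=0$. Then $\|f(x)\|\le\|x\|$, and $f(x)\to\sum_is_i^Lv_iv_i^\top x$ as $b\to\infty$. By dominated convergence, the objective tends to $V(S)$. ∎

Define
$$g=f-\mathbb E_pf-Ax,\qquad N=\sum_{l<L}\mathbb E_\nu\|(I-D_l)W_l\|^2,$$
$$\mathcal F(\psi;S)=\tfrac12\|(I-A)S^{1/2}\|^2+\tfrac\alpha2R-V(S).$$
The quantity $N\le R$ measures how nonlinear the network is. Since $g$ is orthogonal to affine functions in $L^2(p)$,
$$\mathcal L(\psi;p)-V(\Sigma)\ge\mathcal F(\psi;\Sigma).\tag{2}$$
The matrix $A$ is always defined through $p$. We allow $S\ne\Sigma$ in the next two lemmas so that they can later be applied to $\widehat\Sigma$.

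**Lemma 4.** Assume (A1) and (A2). Suppose that $L\le3$, or that $L=4$ and $\lambda_{k+1}(S)<\lambda_0$. Then, for every $\psi$,
$$\mathcal F(\psi;S)\ge\tfrac\alpha{20}\mathcal E(\psi;S),\qquad \mathcal F(\psi;S)\ge\tfrac\alpha{10}N .$$

*Proof.* We write $A$ as a linear network with one hidden layer in a function space. Let $m=\lfloor L/2\rfloor$ and $D_0=D_L=I$. Put
$$U_m(x)=D_mW_mD_{m-1},\qquad U_{m+1}(x)=D_{m+1}W_{m+1},$$
and $U_l=W_l$ for all other $l$. Because $L\le4$, every $D_l$ has been used, so $J=U_L\cdots U_1$.

Regard $U_m$ as the operator $v\mapsto U_m(\cdot)v$ into vector-valued $L^2(\nu)$. Regard $U_{m+1}$ as the operator $\xi\mapsto\mathbb E_\nu[U_{m+1}\xi]$ on that space. The product of the $L$ operators is then $A$, and their squared Hilbert–Schmidt norms are $\mathbb E_\nu\|U_l\|^2$. The constant matrix $W_l$, regarded as an operator in the same way, keeps its singular values.

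Each entry of $U_l$ is the corresponding entry of $W_l$ multiplied by a number in $[0,1]$. Hence $\|W_l\|^2\ge\|U_l\|^2+\|W_l-U_l\|^2$ pointwise. With $t=t(A)$, Lemma 2(i) and Mirsky's inequality give
$$\Gamma:=R-\Phi(A)\ge\sum_l\Big(\|\sigma(U_l)-t\|^2+\mathbb E_\nu\|W_l-U_l\|^2\Big)\ge\frac12\sum_l\|\sigma(W_l)-t\|^2.\tag{3}$$

For $L\le3$, the middle expression in (3) shows that $N\le\Gamma$. For $L=4$, it bounds by $\Gamma$ both the sum of the terms $l=2,3$ of $N$ and the quantity $\mathbb E_\nu\|W_2(I-D_1)\|^2$.

To bound the remaining term for $L=4$, let $a_j$ be the norm of row $j$ of $W_1$ and $a_j'$ the norm of column $j$ of $W_2$. Keep the matrices $D_l(x)$ fixed, multiply this row by a positive number, and divide this column by the same number. The matrix $A$ is unchanged, and the inequality $R\ge\Phi(A)$ still applies to the rescaled weights. Optimizing over the scalings gives $\sum_j(a_j-a_j')^2\le\Gamma$. Thus $\mathbb E_\nu\|(I-D_1)W_1\|^2\le4\Gamma$, and $N\le5\Gamma$ in all cases.

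If $L\le3$, then $A=W_L(\cdots)W_1$ has rank at most $k$, so $t_i=s_i=0$ for $i>k$. If $L=4$, then $s_i=s(\lambda_i(S))$ for every $i$. In both cases, Lemmas 2(ii) and 1(i) yield
$$\mathcal F(\psi;S)\ge\frac{\alpha L}{16}\sum_i\theta_i(t_i-s_i)^2+\frac\alpha2\Gamma .$$
Combine this with (3), the bound $N\le5\Gamma$, and the inequality $a^2/16+b^2/4\ge(a+b)^2/20$. ∎

For $L\ge5$ this factorization is unavailable. We instead show by a volume argument that the layers are nearly partial isometries, and then control the nonconvexity of $\Phi$ near the identity.

**Lemma 5.** For all $L\ge2$ and $q\ge1$ there are $\varepsilon\in(0,1/4)$ and $\kappa>0$, depending only on $L$ and $q$, with the following property. Assume (A1), and let $p=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Suppose that both $\Sigma$ and $S$ satisfy the conditions in (A3)(c). If $\mathcal L(\psi;p)\le\alpha(Lq/2+3\varepsilon)$, then
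$$\mathcal F(\psi;S)\ge\kappa\alpha\big(\mathcal E(\psi;S)+N\big).$$

*Proof.* All constants in this proof depend only on $L$ and $q$. The symbol $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in everything else. We have $R\le Lq+6\varepsilon$. Also $s_i=0$ for $i>q$, and comparison with $h_{\lambda_i}(1)$ for $i\le q$ gives
$$V(S)\le\alpha(Lq+\varepsilon)/2.\tag{4}$$
In particular, $\mathcal E+N\le C$. We may therefore assume that $\mathcal F(\psi;S)\le\alpha$.

*Step 1: operator norms.* Let the columns of $O$ be the $q$ leading eigenvectors of $\Sigma$, and let $\lambda=\lambda_q(\Sigma)$. Write $x=\sqrt\lambda Oz+x'$, where $z\sim\mathcal N(0,I_q)$ is independent of $x'$. Since $\mathbb E\|x-f(x)\|^2\le C\varepsilon\lambda$, we can fix a value of $x'$ for which
$$F(z)=\lambda^{-1/2}O^\top\big(f(\sqrt\lambda Oz+x')-x'\big)$$
satisfies $\mathbb E\|F(z)-z\|^2=o(1)$.

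The map $F$ is $C$-Lipschitz, so $F(z)-z=o(1)$ uniformly on the unit ball. By Brouwer's theorem, the image of this ball contains a ball of radius $1-o(1)$. By the area formula, $|\det J_F|\ge1-o(1)$ on a set of positive measure.

The factorization in Lemma 3(i) also applies to $F$. Horn's inequality therefore gives
$$\prod_l\prod_{i\le q}\sigma_i(W_l)\ge1-o(1).$$
The squares of these $Lq$ numbers sum to at most $Lq+o(1)$. By compactness and the equality case of AM–GM, each of them is $1+o(1)$. Thus $\|W_l\|_{op}\le1+o(1)$.

*Step 2: the leading block.* Let the columns of $Q$ be the $q$ leading eigenvectors of $S$. Put $W_1'=W_1Q$, $W_L'=Q^\top W_L$, and $W_l'=W_l$ otherwise. Define $J',A',R',N'$ from these matrices and the original $D_l(x)$. Let $P'=W_L'\cdots W_1'$.

From $\mathcal F\le\alpha$ and (4) we obtain $\lambda_q(S)\|I-A'\|^2\le C\alpha$, so $A'=I+o(1)$. Step 1 gives, pointwise,
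$$\|I-J'\|^2\le2\operatorname{tr}(I-J')+o(1).\tag{5}$$
Averaging shows that $\mathbb E\|I-J'\|^2=o(1)$.

Put $G(x)=R'-\Phi(J'(x))$, which is nonnegative by Lemma 2(i). The function $\Phi$ is continuous and $\Phi(I)=Lq$. Consequently $R'=Lq+o(1)$ and $\mathbb EG=o(1)$.

Apply Lemma 2(i) to $J'$ twice, attaching each $D_l$ first to $W_l'$ and then to $W_{l+1}'$. Since $I-D_l\preceq I-D_l^2$,
$$\sum_{l<L}\|(I-D_l)^{1/2}W_l'\|^2\le G,\qquad \sum_{l<L}\|W_{l+1}'(I-D_l)^{1/2}\|^2\le G .$$
In particular, $N'\le\mathbb EG$. We also have the telescoping identity
$$P'-J'=\sum_{l<L}W_L'\cdots W_{l+1}'(I-D_l)W_l'D_{l-1}\cdots D_1W_1' .$$
Cauchy–Schwarz and Step 1 now give
$$\|P'-J'\|\le2G,\qquad \|P'-A'\|\le2\,\mathbb EG.\tag{6}$$
Because these bounds are linear in $G$, the second-order Taylor error below is negligible.

The function $\Phi$ is smooth near $I$, and $\nabla\Phi(I)=2I$. Set
$$T=R'-\Phi(A')-\langle\nabla\Phi(A'),J'-A'\rangle,\qquad \Gamma'=\mathbb ET=R'-\Phi(A').$$
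Fix a small constant $\beta>0$ and consider two cases.

- Where $G\le\beta$, Taylor's formula and (6) give $T\ge G-C(G+\mathbb EG)^2\ge G/2-2C(\mathbb EG)^2$.
- Where $G>\beta$, continuity of $\Phi$ gives $\|J'-I\|\ge\beta'$ for a constant $\beta'>0$. By (5), $T=2\operatorname{tr}(I-J')+o(1)\ge\beta'^2/2$. This is at least $G/C$, since $G$ is bounded.

Averaging and using $\mathbb EG=o(1)$, we obtain $\mathbb EG\le C\Gamma'$. Both $\Phi$ and $t$ are Lipschitz near $I$. Lemma 2(i) for $P'$, together with (6), therefore yields
$$\sum_l\|\sigma(W_l')-t(A')\|^2+N'\le C\Gamma'.\tag{7}$$

*Step 3: the remaining directions.* Complete $Q$ to an orthogonal matrix $(Q,Q_\perp)$. Let $S'$ and $S''$ be the corresponding diagonal blocks of $S$, and put
$$R''=R-R'=\|W_1Q_\perp\|^2+\|Q_\perp^\top W_L\|^2 .$$
Step 1 gives $\|Q_\perp^\top AQ_\perp\|_{op}\le R''$. Hence
$$\|(I-A)S^{1/2}\|^2\ge\|(I-A')S'^{1/2}\|^2+(1-2R'')\operatorname{tr}S''.$$
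Since $\operatorname{tr}S''<\varepsilon\alpha$, Lemmas 2(ii) and 1(i) imply
$$\mathcal F(\psi;S)\ge\frac{\alpha L}{16}\sum_{i\le q}\theta_i\big(t_i(A')-s_i\big)^2+\frac\alpha2\Gamma'+\frac\alpha4R''.$$
Finally, $N\le N'+R''$, and Mirsky's inequality gives $\sum_l\|\sigma(W_l)-\sigma(W_l')\|^2\le R''$. Together with (7), these bounds prove the lemma. ∎

**Theorem 1.** Assume (A1)–(A3). Then $\inf_\psi\mathcal L(\psi;p)=V(\Sigma)$, and every $\psi$ satisfies
$$\mathcal E(\psi;\Sigma)\le\frac{C_1}\alpha\big(\mathcal L(\psi;p)-V(\Sigma)\big).$$
In cases (a) and (b), $C_1=20$. In case (c), $C_1$ depends only on $L$ and $q$.

*Proof.* The inequality follows from (2) and Lemma 4 or 5, except in case (c) with $\mathcal L(\psi;p)>\alpha(Lq/2+3\varepsilon)$. In that case, (4) gives $\mathcal L-V\ge2\varepsilon\alpha$, and so
$$\mathcal E\le2R+2Lq\le4\mathcal L/\alpha+2Lq\le C(\mathcal L-V)/\alpha .$$
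Thus $\mathcal L\ge V(\Sigma)$ everywhere, and Lemma 3(iii) identifies the infimum. ∎

**Corollary.** Assume (A1)–(A3) for both classes, and let $\psi_c$ be an $\eta$-minimizer of $\mathcal L(\cdot;p_c)$. Suppose that $r\le k$ and that the $r$ leading eigenvalues of both covariances lie in $[\lambda_-,\lambda_+]$, with $\lambda_-\ge2\lambda_0$. Put $\Delta=\|\sigma_{1:r}(\Sigma_1^{1/2})-\sigma_{1:r}(\Sigma_2^{1/2})\|$. Then, for every layer,
$$c_*\Delta-2\sqrt{C_1\eta/\alpha}\le\|\sigma_{1:r}(W_l^{(1)})-\sigma_{1:r}(W_l^{(2)})\|\le c^*\Delta+2\sqrt{C_1\eta/\alpha}.$$

*Proof.* We have $\theta_i=1$ for $i\le r$. Apply Theorem 1, Lemma 1(ii) and the triangle inequality. ∎

**Remark.** Suppose, as in [1], that $|\mathcal L_n-\mathcal L|\le\eta_n$ on a set containing the trained parameters and a minimizing sequence of $\mathcal L$. A $\tau$-minimizer of $\mathcal L_n$ then satisfies the corollary with $\eta=2\eta_n+\tau$. This gives a separation bound with the $\sqrt{\eta_n}$ error of [1].

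To improve that rate, we show that the nonlinear part of the network has small sampling fluctuations whenever $N$ is small. For $\delta\in(0,1/2)$, put
$$\Lambda=\log(n/\delta),\qquad \zeta=\Lambda/\sqrt n .$$

**Lemma 6.** Let $p=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $\phi_l(t)=\max\{t,a_lt\}$ with $a_l\in[0,1]$. Let $M\ge1$ and $\zeta\le1$. With probability at least $1-\delta/2$, every $\psi$ with $R\le M$ satisfies
$$\|\widehat{\mathbb E}g\|+\|\widehat{\mathbb E}[gx^\top]\|\le C\zeta(\sqrt N+\zeta),$$
where $C$ depends only on $\Sigma$, $L$ and $M$.

*Proof.* Call an event *typical* if enlarging the constants makes its failure probability smaller than any prescribed power of $\delta/n$. We may intersect $O(n)$ typical events. Fix $\rho\ge\zeta$. Until the last step, consider only parameters with $R\le M$ and $N\le\rho^2$.

*Step 1: decomposition.* Put
$$P_l=W_l\cdots W_1,\qquad e_l=z_l-\mathbb Ez_l-P_lx,\qquad e_0=0 .$$
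Telescoping the Jacobians gives $\mathbb E\|J_{e_l}\|^2\le CN$ and $\|A-P_L\|\le C\sqrt N$. The Gaussian Poincaré inequality then gives $\mathbb E\|e_l\|^2\le C\rho^2$. Since $e_l$ is centered and $C$-Lipschitz, $\|e_l(x)\|\le C(1+\|x\|)$.

The preactivation of layer $l$ is $\bar y_l+W_le_{l-1}$, where $\bar y_l$ is affine with linear part $P_l$. Hence
$$e_l=\chi_l+\big[\phi_l(\bar y_l+W_le_{l-1})-\phi_l(\bar y_l)\big],\qquad \chi_l=\phi_l(\bar y_l)-P_lx-\mathbb Ez_l.\tag{8}$$
It follows that $\mathbb E\|\chi_l\|^2\le C\rho^2$. Each coordinate $\chi_{lj}$ is a constant plus the positive part of an affine function. Its Lipschitz constant is at most the norm $\pi_{lj}$ of row $j$ of $P_l$.

*Step 2: a typical sample.* Let $\hat p$ be the empirical measure. It is typical that
$$\max_i\|x_i\|\le K:=C\sqrt\Lambda,\qquad \hat p(H)\le2p(H)+C\Lambda/n\quad\text{for all half-spaces }H.$$
The second assertion is the relative Vapnik–Chervonenkis inequality [13, Theorem 5.1]. Condition on such a sample.

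The sets $\{\chi_{lj}>t\}$ and $\{\chi_{lj}<-t\}$ are half-spaces or trivial. Integrating over $t$ gives
$$\widehat{\mathbb E}\chi_{lj}^2\le2\mathbb E\chi_{lj}^2+C\frac\Lambda n\max_i\chi_{lj}(x_i)^2 .$$
The maximum is at most $2\mathbb E\chi_{lj}^2+CK^2\pi_{lj}^2$. Summing over $j$, we obtain
$$\widehat{\mathbb E}\|\chi_l\|^2\le C(\rho^2+\zeta^2)\le C\rho^2 .$$

*Step 3: Rademacher averages.* Let $\xi_i$ be independent random signs, and put
$$Z_l=\sup_\psi\Big\|\sum_i\xi_ie_l(x_i)\Big\| .$$
Write $|\cdot|_\Lambda$ for the $L^\Lambda$ norm over the signs. Since $\Lambda\ge\log n$, taking a maximum of $n^C$ variables increases this norm by at most a constant factor.

By Sauer's lemma, all vectors $(\chi_{lj}(x_i))_{i\le n}$ lie in a fixed union of at most $(n+1)^{d+1}$ subspaces, each of dimension at most $d+2$. Let $Y$ be the largest norm of a projection of $\xi$ onto one of them. Khintchine's inequality gives $|Y|_\Lambda\le C\sqrt\Lambda$. Cauchy–Schwarz in each coordinate gives
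$$\Big\|\sum_i\xi_i\chi_l(x_i)\Big\|\le Y\big(n\,\widehat{\mathbb E}\|\chi_l\|^2\big)^{1/2}\le CY\rho\sqrt n .$$

By homogeneity, coordinate $j$ of the bracket in (8) is the norm of row $j$ of $W_l$ multiplied by
$$\phi_l\big(a(x)+\langle v,e_{l-1}(x)\rangle\big)-\phi_l(a(x)).$$
Here $v$ is a unit vector and $a$ is affine with slope at most $C$. Clipping $a(0)$ to $[-CK,CK]$ leaves this expression unchanged on the sample, because outside that range both arguments have the sign of $a(0)$. We can then replace $a$ by an element of a fixed net of size $n^C$, changing the sum over $i$ by at most $2$.

The contraction inequality [14, Theorem 4.12] states that applying 1-Lipschitz functions vanishing at zero to the summands at most doubles the $L^\Lambda$ norm of a Rademacher supremum. Apply it for each $a$ in the net. Since $\|W_l\|^2\le M$, we obtain
$$|Z_l|_\Lambda\le C\rho\sqrt{n\Lambda}+C\big(1+|Z_{l-1}|_\Lambda\big).$$
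By induction, $|Z_L|_\Lambda\le C\rho\sqrt{n\Lambda}$.

*Step 4: removing the signs.* Let $\omega$ be the constant $1$ or a coordinate of $x$. Consider the functions $F=\omega\langle v,e_L\rangle$ with $\|v\|=1$. We may assume $K\ge1$, so $|\omega(x_i)|\le K$. Contraction and Markov's inequality show that
$$\sup_F\Big|\sum_i\xi_iF(x_i)\Big|\le Cn\rho\zeta$$
is typical. Splitting the expectation at $\|x\|=K$ gives $\mathbb EF^2\le CK^2\rho^2+C/n\le C\Lambda\rho^2$.

For $y^2\ge8n\sup_F\operatorname{Var}F$, symmetrization [15, Lemma 2.3.7] gives
$$\mathbb P\Big(\sup_F\Big|\sum_i\big(F(x_i)-\mathbb EF\big)\Big|>y\Big)\le4\,\mathbb P\Big(\sup_F\Big|\sum_i\xi_iF(x_i)\Big|>y/4\Big).$$
Taking $y=Cn\rho\zeta$, we conclude that the following uniform bound is typical:
$$\|\widehat{\mathbb E}e_L\|+\|(\widehat{\mathbb E}-\mathbb E)[e_Lx^\top]\|\le C\rho\zeta .$$

Take a union bound over $\rho=2^j\zeta\le2\sqrt M$. Finally, $g=e_L-(A-P_L)x$ and $\mathbb E[gx^\top]=0$, while $\|\widehat{\mathbb E}x\|+\|\widehat\Sigma-\Sigma\|\le C\zeta$ is typical. The lemma follows. ∎

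We can now prove the main result.

**Theorem 2.** Let $p_c=\mathcal N(0,\Sigma_c)$ with $\Sigma_c\succ0$. Let the activations be $\max\{t,a_lt\}$ with $a_l\in[0,1]$, and assume (A3) for both classes. There is a constant $C_0$, depending only on $\Sigma_1,\Sigma_2,\alpha,L$ and not on the widths, with the following property. For all $n\ge2$ and $\delta\in(0,1/2)$, with probability at least $1-2\delta$, statements (i) and (ii) hold for every $\tau\ge0$ and all $\tau$-minimizers $\hat\psi_c$ of the two empirical objectives. In both statements,
$$\mathrm{err}=C_0\Big(\frac{\log(n/\delta)}{\sqrt n}+\sqrt\tau\Big).$$

(i) **Recovery.** For $c=1,2$, we have $\mathcal E(\hat\psi_c;\widehat\Sigma_c)^{1/2}\le\mathrm{err}$.

(ii) **Separation.** Suppose that $r\le k$ and that the $r$ leading eigenvalues of both $\widehat\Sigma_c$ lie in $[\lambda_-,\lambda_+]$, with $\lambda_-\ge2\lambda_0$. Then, for every layer $l$,
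$$\frac{2\alpha}{L\lambda_+^{3/2}}\Delta_r-2\,\mathrm{err}\ \le\ \|\sigma_{1:r}(\widehat W_l^{(1)})-\sigma_{1:r}(\widehat W_l^{(2)})\|\ \le\ \frac{12\alpha}{L\lambda_-^{3/2}}\Delta_r+2\,\mathrm{err}.$$

*Proof.* Part (ii) follows from (i) and Lemma 1(ii). It suffices to prove (i) for one class with probability $1-\delta$. By Lemma 3(iii),
$$\mathcal L_n(\hat\psi)\le V(\widehat\Sigma)+\tau\le\tfrac12\operatorname{tr}\widehat\Sigma+\tau.\tag{9}$$
With probability at least $1-\delta/4$, Gaussian concentration gives $\operatorname{tr}\widehat\Sigma\le C(1+\zeta^2)$ and, if $\zeta\le1$,
$$\|\widehat{\mathbb E}x\|+\|\widehat\Sigma-\Sigma\|\le C\zeta .$$
Thus $\mathcal E\le2R+2Ld\le C(1+\zeta^2+\tau)$. This proves (i) unless both $\zeta$ and $\tau$ are below a small constant, which we now assume. Then $R$ is bounded by a constant $M$. Moreover, $\widehat\Sigma$ satisfies the same case of (A3) as $\Sigma$, because the eigenvalue inequalities are strict.

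In case (c) we must also check the loss hypothesis of Lemma 5. By (9), the trained map is $C$-Lipschitz and $\|f(0)\|\le C$. Over all such maps, the functions $\|x-f(x)\|^2$ have envelope $C(1+\|x\|^2)$. By Arzelà–Ascoli, they are covered by finitely many brackets of $L^1(p)$-size $\varepsilon\alpha$, whose endpoints obey the same growth bound. Bernstein's inequality for the endpoints gives $|\mathcal L_n-\mathcal L|\le\varepsilon\alpha$ uniformly, except with probability $Ce^{-n/C}\le\delta/4$. With (4), (9) and $\tau\le\varepsilon\alpha$, this verifies the hypothesis.

In every case, Lemma 4 or 5 therefore gives
$$\mathcal E(\hat\psi;\widehat\Sigma)+N\le C\,\mathcal F(\hat\psi;\widehat\Sigma).\tag{10}$$

Put $v=(I-A)x$. The residual $x-f(x)$ differs from $v-g$ by a constant. Bounding its empirical second moment below by its empirical variance, and discarding the variance of $g$, gives
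$$\widehat{\mathbb E}\|x-f(x)\|^2\ge\widehat{\mathbb E}\|v\|^2-\|\widehat{\mathbb E}v\|^2-2\widehat{\mathbb E}\langle v,g\rangle+2\langle\widehat{\mathbb E}v,\widehat{\mathbb E}g\rangle .$$
The first term on the right is $\|(I-A)\widehat\Sigma^{1/2}\|^2$, and $\|A\|\le C$. Lemma 6 and (9) imply
$$\mathcal F(\hat\psi;\widehat\Sigma)\le\tau+C\zeta(\sqrt N+\zeta).$$
By (10), the right side is at most $\tau+\frac12\mathcal F(\hat\psi;\widehat\Sigma)+C\zeta^2$. Hence $\mathcal F(\hat\psi;\widehat\Sigma)\le2\tau+C\zeta^2$, and (10) proves (i). ∎

**Remark.** For the concatenated embedding of Algorithm 1, the bounds in (ii) are multiplied by $\sqrt L$. The upper bound is a quantitative version, for these models, of Statement 1 of [1], which links close data spectra with poorly separated embeddings. The constant in the lower bound is asymptotically sharp: by the equation defining $s$, the derivative $ds/d\sqrt\lambda$ is asymptotic to $2\alpha/(L\lambda^{3/2})$ as $\lambda/\alpha\to\infty$.

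## 4 Analytical experiments

The following three examples test the hypotheses and the rate. They are exact calculations, and no numerical experiments were run.

### 4.1 Two classes without weight decay

Let $d=2$ and consider the tied linear autoencoder $f(x)=ww^\top x$. Let $p_1$ be a linear image of the uniform law on a circle, with $\Sigma_1=\operatorname{diag}(2,1)$. Let $p_2$ be the law of $2x$ for $x\sim p_1$. The squared reconstruction loss is
$$\operatorname{tr}\Sigma-(2-\|w\|^2)\,w^\top\Sigma w .$$
Its minimizers are the two leading unit eigenvectors. At either one, the Hessian is $\operatorname{diag}(8\lambda_1,\,2(\lambda_1-\lambda_2))\succ0$.

The conditions (B1)–(B6) of [1] all hold:

- The loss is a polynomial in $w$ and $\Sigma$, which gives (B1).
- The positive Hessian and the implicit function theorem give (B2) and (B3).
- (B4) holds with $\eta_n=O(\|\widehat\Sigma-\Sigma\|)$.
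- The data are bounded, which gives (B5).
- The only singular value of $w$ is $1$, which gives (B6) with $r=1$.

Every exact empirical minimizer is also a unit vector. The two embeddings therefore coincide, although $\Delta_1\to\sqrt2$.

**Conclusion.** Theorem 2 of [1] fails as stated, whether or not the data singular values are divided by $\sqrt n$. Its conditions do not force the singular values of the model to respond to the data. In our results, weight decay provides this dependence.

### 4.2 Large depth

Let $p=\mathcal N(0,I_2)$ and $\alpha=1/(2L)$, with ReLU activations and sufficiently large widths. As $L\to\infty$, we have $\min_th_1(t)\to1/4$, so $V(I_2)\to1/2$.

We use the rank underestimation mechanism of Jacot [8]. Quantize the plane with finitely many cells, and approximate the cell label in $L^2(p)$ by a fixed ReLU encoder with values in $[0,\infty)$. Decode with a fixed polygonal curve. The cells and the approximation can be chosen so that $\frac12\mathbb E\|x-f(x)\|^2\le1/8$.

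Insert $L-O(1)$ scalar identity layers between the encoder and the decoder. The penalty tends to $1/4$, so the objective is at most $3/8+o(1)$. For large $L$ this is less than $V(I_2)$.

**Conclusion.** Theorem 1 cannot hold at all depths without a condition such as (A3)(c).

### 4.3 Sample size

Take two Gaussian laws that differ only in the leading eigenvalue, which equals $\lambda\ge2\lambda_0$ for one and $\lambda(1+n^{-1/2})$ for the other. The Kullback–Leibler divergence between their $n$-fold products is at most $1/4$. By Pinsker's inequality, the total variation distance is below $0.36$.

By Lemma 1(ii), the two values of $s(\lambda_1)$ differ by order $n^{-1/2}$. Le Cam's two-point argument shows that every function of the sample has an error of this order, with probability at least $0.32$, under one of the two laws. On the other hand, Theorem 2(i) and concentration of $\widehat\Sigma$ show that $\sigma_1(\widehat W_l)$ estimates $s(\lambda_1(\Sigma))$ with error $O(n^{-1/2}\log n+\sqrt\tau)$.

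**Conclusion.** When $\tau=O(1/n)$, the weights recover the leading population spectrum at the best possible order in $n$, up to one logarithm.

## 5 Conclusion

Under (A1)–(A3), each layer of a nearly optimal autoencoder records the leading covariance eigenvalues through the explicit function $s$. For ReLU networks on Gaussian samples, the distance between two embeddings is comparable to the distance between the data spectra, up to an error $O(n^{-1/2}\log n+\sqrt\tau)$ that does not depend on the widths.

The results concern deterministic autoencoders with weight decay on elliptical data. They do not cover variational autoencoders, and they do not assert that a particular optimizer reaches a small value of $\tau$. The constant $C_0$ depends on the covariances and hence on the dimension. It remains open to determine the largest depth at which the inequality of Theorem 1 holds without a spectral gap.

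## References

[1] M. Nikitina, A. Bishuk, O. Bakhteev. Spectral characteristics of autoencoder parameters as a vector representation of data. arXiv:2609.03495, 2026.

[2] D. Kunin, J. Bloom, A. Goeva, C. Seed. Loss landscapes of regularized linear autoencoders. ICML, 2019.

[3] P. Chen, R. Jiang, P. Wang. Error bound analysis for the regularized loss of deep linear neural networks. arXiv:2502.11152, 2025.

[4] P.-M. Nguyen. Analysis of feature learning in weight-tied autoencoders via the mean field lens. arXiv:2102.08373, 2021.

[5] A. Shevchenko, K. Kögler, H. Hassani, M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. ICML, 2023.

[6] V. Conde Mendes, L. Bardone, C. Koller, J. Medina Moreira, V. Erba, E. Troiani, L. Zdeborová. A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680, 2026.

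[7] Z. Dai, M. Karzand, N. Srebro. Representation costs of linear neural networks: analysis and design. NeurIPS, 2021.

[8] A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. ICLR, 2023.

[9] S. Parkinson, G. Ongie, R. Willett. ReLU neural networks with linear layers are biased towards single- and multi-index models. arXiv:2305.15598.

[10] Z. Landsman, J. Nešlehová. Stein's lemma for elliptical random vectors. Journal of Multivariate Analysis 99, 2008.

[11] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.

[12] R. Bhatia. Matrix Analysis. Springer, 1997.

[13] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics 9, 2005.

[14] M. Ledoux, M. Talagrand. Probability in Banach Spaces. Springer, 1991.

[15] A. van der Vaart, J. Wellner. Weak Convergence and Empirical Processes. Springer, 1996.
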